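# The Limits of Spectral Frugality Bounds for Buying Disjoint Paths

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study truthful mechanisms for buying $k$ edge-disjoint paths in a directed network whose edges belong to selfish agents. Chen, Elkind, Gravin and Petrov associate an eigenvalue $\alpha$ with the network. They give a mechanism with frugality ratio at most $(k+1)\alpha/k$, and a lower bound of $\alpha/k$. Their mechanism begins by excluding agents, whereas its benchmark, the cheapest equilibrium of a first-price auction, has to admit everybody.

We ask how frugal a truthful mechanism can be if the benchmark may exclude agents too. The upper bound of $(k+1)\alpha/k$ remains valid, and we show that it is essentially the best possible in terms of $\alpha$ and $k$. For every $k\ge5$ and $\varepsilon>0$ there is an acyclic network on which every truthful mechanism, even a randomized one, has ratio at least $(k-2-\varepsilon)\alpha/k$.

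We then return to the standard benchmark and construct acyclic networks on which every truthful mechanism has frugality ratio $\Omega(k^{1/3})\cdot\alpha/k$, even if all costs are $0$ or $1$. Thus the spectral lower bound cannot be matched on all networks, even up to a constant factor. Our proofs combine a direct-sum version of Young's inequality with networks in which a few expensive edges can be rerouted from series to parallel position.

## 1 Introduction

Suppose that a customer needs $k$ edge-disjoint routes from a vertex $s$ to a vertex $t$. Every edge has its own owner, who alone knows what it costs to operate. The customer runs an auction, and would like it to be *truthful*: no owner should gain by misreporting his cost. Truthfulness forces the customer to overpay, and the *frugality ratio* of Karlin, Kempe and Tamir [11] measures by how much. It compares the payment of the mechanism with $\nu(\mathbf c)$, the price in the cheapest equilibrium of a first-price auction with the same costs $\mathbf c$.

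Chen, Elkind, Gravin and Petrov [4] and, independently, Kempe, Salek and Moore [12] found a spectral approach to this problem. Their mechanism prunes the network to a union of $k+1$ edge-disjoint paths. It then scales the remaining bids by the leading eigenvector of a *dependency graph*, which joins two agents if they cannot both be rejected. Let $\alpha$ be the largest eigenvalue of any dependency graph that can arise in this way. It is shown in [4] that the frugality ratio of this mechanism is at most $(k+1)\alpha/k$, and that no measurable truthful mechanism does better than $\alpha/k$. On a network that is already pruned, the mechanism achieves $\alpha/k$. The factor of $k+1$ is therefore lost entirely in deciding which agents to exclude.

Excluding agents also helps in a first-price auction, as observed by Chen and Karlin [6]. For example, let $k=1$. Take edges $su$ and $vt$ of cost $0$, edges $sv$ and $ut$ of cost $1$, and two parallel edges $uv$ of cost $0$. The two middle edges compete their price down to $0$. This lets each of $su$ and $vt$ charge $1$, so $\nu=2$. If the middle edges are not invited, two disjoint paths of cost $1$ remain, and $\nu=1$.

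Since the mechanism may choose its participants, it is natural to give the benchmark the same right. Let $\nu^*(\mathbf c)$ be the lowest equilibrium price over all sets of invited agents. We call it the *pruned benchmark*, and ask:

> *How frugal can a truthful mechanism be with respect to $\nu^*$? In particular, is a network as easy as the hardest of its pruned subnetworks?*

If the customer knew the best set of agents to invite, the ratio $\alpha/k$ would be attainable. It is pointed out in [4] that computing this set from the bids destroys truthfulness. This leaves the possibility that some other mechanism, perhaps a randomized one with no pruning stage, does equally well.

### 1.1 Our Results

All our lower bounds hold for randomized mechanisms that are truthful in expectation. The mechanism may be tailored to the network, and we make no computational or measurability assumptions.

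**The Pruned Benchmark.** The analysis in [4] gives a ratio of at most $(k+1)\alpha/k$ with respect to $\nu^*$. For every $k\ge5$ and $\varepsilon>0$, we construct an acyclic network on which no truthful mechanism has ratio below $(k-2-\varepsilon)\alpha/k$ (Theorem 5.1). Hence, for $k\geq 5$, the worst-case loss from having to select participants truthfully is a factor between $k-2$ and $k+1$. The lower bound extends to every benchmark that is monotone in the costs and does not exceed $\nu$.

**The Standard Benchmark.** For $\nu$ itself, we construct acyclic networks on which every truthful mechanism has frugality ratio $\Omega(k^{1/3})\cdot\alpha/k$ (Theorem 6.1). The proof uses only the costs $0$ and $1$. Thus the factor $k+1$ in the upper bound of [4] cannot be replaced by a constant, or by any function that is $o(k^{1/3})$. We do not determine the right exponent, which lies between $1/3$ and $1$.

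**Techniques.** The lower bound of [4] uses cost vectors with one expensive edge in a pruned network. We place many independent contests in series, with one expensive edge in each, and show that the unavoidable payments add up. We then add switches that allow an informed customer to put the expensive edges on different paths, so that their costs do not add up in the benchmark.

The difficulty is that making edges parallel creates dependencies, and $\alpha$ is a maximum over *all* settings of the switches. Our switches allow any short segment of a contest to be taken off the main route, but only a few segments at a time. This keeps $\alpha$ under control.

### 1.2 Related Work

Overpayment in path auctions has been studied since the work of Nisan and Ronen [14] and Archer and Tardos [3]. Lower bounds based on competition between pairs of agents appear in [8, 11, 12], and [4] makes them sharp by means of Young's inequality. Our Lemma 3.1 is a discrete form of that argument, applied to several contests at once. To our knowledge, $\alpha/k$ was the best previous lower bound in terms of $\alpha$ and $k$.

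Elkind, Goldberg and Goldberg [7] compare several equilibrium benchmarks. For the *most expensive* equilibrium, [4] shows that $\alpha/k$ is the optimal ratio of measurable mechanisms on every network. Theorem 6.1 shows that this formula does not extend to the cheapest equilibrium. Benchmarks are studied further in [1, 10].

The best equilibrium of a submarket was introduced by Chen and Karlin [6], who compare it with the best equilibrium of the whole market. We use it as a benchmark for truthful mechanisms. For $k$-path systems it is easily identified from the description of equilibria in [4, 5]. We also use Graham's list scheduling rule [9]. The switch in Section 6 builds on the diamond network of [7, Proposition 4], where one winning edge absorbs the costs of two competitors.

## 2 Preliminaries

A *network* is a directed graph $G=(V,E)$ with a source $s$ and a sink $t$. Parallel edges are allowed. A *$j$-flow* is a union of $j$ edge-disjoint $s$-$t$ paths. In the *$k$-path system* on $G$, the agents are the edges, and a set of edges is *feasible* if it contains a $k$-flow. We assume that the system is *monopoly-free*, i.e., that $G$ contains a $(k+1)$-flow. Agent $e$ has a private cost $c(e)\ge0$, and $c(S)=\sum_{e\in S}c(e)$.

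We often use the following consequence of flow decomposition: in an acyclic $(k+1)$-flow, the $k$-flows are exactly the complements of the $s$-$t$ paths.

A mechanism $\mathcal M$ maps the bids to a feasible set of winners and to payments, possibly at random. Let $q_e(\mathbf c)$ be the probability that $e$ wins on the bid vector $\mathbf c$, let $p_e(\mathbf c)$ be his expected payment, and set $p_{\mathcal M}=\sum_e p_e$. We call $\mathcal M$ *truthful* if
$$
p_e(\mathbf c)-c(e)q_e(\mathbf c)\ \ge\ \max\{0,\ p_e(\mathbf c')-c(e)q_e(\mathbf c')\}
$$
whenever $\mathbf c'$ differs from $\mathbf c$ only at $e$. This includes all deterministic truthful mechanisms with voluntary participation.

**Definition 2.1 (Benchmarks $\nu$ [11] and $\nu^*$).** Let $S$ be a cheapest feasible set. Then $\nu(\mathbf c)$ is the minimum of $b(S)$ over all vectors $\mathbf b$ such that

1. $b(e)\ge c(e)$ for $e\in S$, and $b(e)=c(e)$ for $e\notin S$;
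2. $b(S)\le b(S')$ for every feasible set $S'$;
3. every $e\in S$ is avoided by some feasible set $S'$ with $b(S')=b(S)$.

Further, $\nu^*(\mathbf c)$ is the minimum of $\nu(\mathbf c)$ over all monopoly-free subnetworks of $G$.

The value $\nu(\mathbf c)$ does not depend on which cheapest set is chosen [7, Section 6.3].

**Definition 2.2 (Frugality Ratios).** The *frugality ratio* $\phi_{\mathcal M}$ is the least $\phi\in[0,\infty]$ such that $p_{\mathcal M}(\mathbf c)\le\phi\,\nu(\mathbf c)$ for all $\mathbf c$. The *$\nu^*$-frugality ratio* $\phi^*_{\mathcal M}$ is defined in the same way with $\nu^*$ in place of $\nu$.

The *dependency graph* $\mathcal H(F)$ of a $(k+1)$-flow $F$ has the edges of $F$ as its vertices. It joins distinct $e$ and $f$ if $F\setminus\{e,f\}$ is infeasible. Write $\lambda(\mathcal H)$ for the largest adjacency eigenvalue of a graph $\mathcal H$. For acyclic $F$, write $L(F,\mathbf c)$ for the cost of a longest $s$-$t$ path in $F$. Following [4], set
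$$
\alpha=\max_F\lambda(\mathcal H(F)),\qquad \delta(\mathbf c)=\min_{F\text{ acyclic}}L(F,\mathbf c),
$$
where $F$ ranges over the $(k+1)$-flows of $G$. These quantities are called $\alpha_{k+1}$ and $\delta_{k+1}(G,\mathbf c)$ in [4].

**Theorem 2.3** ([4, Lemmas 5.3 and 5.4, and the proof of Theorem 5.1])**.** *In every monopoly-free $k$-path system, $\nu(\mathbf c)\ge k\delta(\mathbf c)$. Moreover, there is a deterministic truthful mechanism that pays at most $\alpha L(F,\mathbf c)\le(k+1)\alpha\,\delta(\mathbf c)$, where $F$ is a cheapest $(k+1)$-flow.*

In [4], $k\delta$ serves as a lower estimate for $\nu$. It is in fact equal to the pruned benchmark. The proof is in Appendix A.

**Proposition 2.4.** *We have $\nu^*(\mathbf c)=k\delta(\mathbf c)$. Moreover, $\nu^*$ is the largest function that is non-decreasing in every cost and never exceeds $\nu$.*

Thus the mechanism of Theorem 2.3 has $\phi_{\mathcal M}\le\phi^*_{\mathcal M}\le(k+1)\alpha/k$. If $G$ is itself an acyclic $(k+1)$-flow, it has $\phi^*_{\mathcal M}\le\alpha/k$.

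## 3 A Direct-Sum Bound on Payments

We first show that a mechanism must pay separately for each of several contests, even if it uses the bids in one to set the prices in another. Let $\mathbf 1_e$ denote the unit vector of agent $e$, and let $I_N=\{1/N,2/N,\dots,1\}$.

**Lemma 3.1.** *Let $A_1,B_1,\dots,A_r,B_r$ be disjoint sets of $M$ agents each, such that for every $j$, every feasible set contains $A_j$ or $B_j$. Let $\mathbf c^0$ be a cost vector that vanishes on all these sets. Choose $e_j\in A_j\cup B_j$ and $x_j\in I_N$ for $j=1,\dots,r$ uniformly and independently, and set*
$$
\mathbf c=\mathbf c^0+\sum_{j=1}^r x_j\mathbf 1_{e_j}.
$$
*Then every truthful mechanism satisfies $\mathbb E[p_{\mathcal M}(\mathbf c)]\ge rM/2$.*

*Proof.* We begin with a discrete form of the standard payment formula [2, 13]. Let $\mathbf c'$ be a cost vector with $c'(f)=0$, and let $U(y)$ be the expected utility of $f$ under truthful bidding at $\mathbf c'+y\mathbf 1_f$. An agent with cost $y-1/N$ could bid $y$, so
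$$
U(y-1/N)\ge U(y)+q_f(\mathbf c'+y\mathbf 1_f)/N .
$$
Summing over $y\in I_N$ and using $U(1)\ge0$, we obtain
$$
p_f(\mathbf c')=U(0)\ge\frac1N\sum_{y\in I_N}q_f(\mathbf c'+y\mathbf 1_f).\tag{1}
$$

Now fix $j$ and condition on the choices for all other indices. Let $\mathbf c'=\mathbf c-x_j\mathbf 1_{e_j}$, which is then a fixed vector vanishing on $A_j\cup B_j$. For $e\in A_j$ and $f\in B_j$, we have $q_e+q_f\ge1$ on every bid vector. By (1),
$$
\sum_{x\in I_N}p_f(\mathbf c'+x\mathbf 1_e)+\sum_{y\in I_N}p_e(\mathbf c'+y\mathbf 1_f)
\ \ge\ \frac1N\sum_{x,y\in I_N}(q_e+q_f)(\mathbf c'+x\mathbf 1_e+y\mathbf 1_f)\ \ge\ N .
$$
Sum this over the $M^2$ pairs $(e,f)$, and divide by the number $2MN$ of choices of $(e_j,x_j)$. As expected payments are non-negative, the agents in $A_j\cup B_j$ receive at least $M/2$ in conditional expectation. Summing over $j$ proves the lemma. $\square$

## 4 Switching Networks

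In this section, we describe a general scheme for building networks to which Lemma 3.1 applies, and in which all $(k+1)$-flows can be listed.

Start with an acyclic network that is itself a $(k+1)$-flow. That is, $s$ has $k+1$ outgoing edges and no incoming ones, $t$ has no outgoing edges, and every other vertex has equal in- and out-degree. We call this network the *skeleton*, and its edges *wires*.

Designate some vertices other than $s$ and $t$ as *switches*. Replace each switch by one *input* vertex per incoming wire, one *output* vertex per outgoing wire, and some edges from inputs to outputs, called *links*. The links of each switch must contain a perfect matching. Finally, subdivide some wires into paths. We call the result a *switching network*. It is acyclic.

**Lemma 4.1.** *The $(k+1)$-flows of a switching network are exactly the sets that consist of all wires and a perfect matching in each switch. If no path of the skeleton contains two given wires, then every feasible set contains one of these wires in full.*

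*Proof.* Contracting the switches maps a $j$-flow to a $j$-flow of the skeleton. For $j=k+1$, the image is the whole skeleton. So all wires are used, and flow conservation at the inputs and outputs forces a perfect matching in each switch. Conversely, any choice of perfect matchings satisfies flow conservation. For $j=k$, the unused wires form a path of the skeleton, which gives the second statement. $\square$

### 4.1 The Spine

Both of our skeletons contain the following *spine*, which has integer parameters $r$ and $R$. It has vertices $s=v_0,v_1,\dots,v_r$, and four parallel *final wires* from $v_r$ to $t$. *Stage* $j$ joins $v_{j-1}$ to $v_j$ by two internally disjoint *sides*.

A side has *hubs* $v_{j-1}=u_0,u_1,\dots,u_R=v_j$, which are ordinary vertices, and switches $z_1,\dots,z_R$. We omit the stage and the side from this notation. For each $i=1,\dots,R$, the side has three wires:

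- a *rail* from $u_{i-1}$ to $u_i$;
- a *toll* $T_i$ from $u_{i-1}$ to $z_i$;
- a *return wire* from $z_i$ to $u_i$.

Every toll is subdivided into $h$ edges, and no other wire is subdivided. Each side thus has $M=Rh$ toll edges.

A *staged network* is a switching network whose skeleton extends the spine so that no path contains tolls from both sides of a stage. By Lemma 4.1, the toll edges of the two sides of stage $j$ can then serve as $A_j$ and $B_j$ in Lemma 3.1.

### 4.2 The Eigenvalue of a Staged Network

A toll $T$ *precedes* a toll $T'$ if it lies in an earlier stage, or earlier on the same side. Given a $(k+1)$-flow $F$, we say that $T$ *reaches* a vertex if $F$ has a path from the end of $T$ to that vertex. The pair $(T,T')$ is *broken* in $F$ if $T$ precedes $T'$ but does not reach the start of $T'$.

**Lemma 4.2.** *Suppose that every $(k+1)$-flow of a staged network has at most $D$ broken pairs. Then, as $h\to\infty$ with the rest of the network fixed,*
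$$
\alpha\le M\left(1+\frac{\sqrt{2D}}{R}+o(1)\right).
$$

*Proof.* Fix a $(k+1)$-flow $F$. Two of its edges are adjacent in $\mathcal H(F)$ if and only if no path of $F$ contains both. We split the edges of $\mathcal H(F)$ among three graphs.

The graph $\mathcal H_1$ consists of the pairs of toll edges on opposite sides of a stage. It is a disjoint union of copies of $K_{M,M}$, so $\lambda(\mathcal H_1)=M$.

The graph $\mathcal H_2$ consists of all other adjacent pairs of toll edges. Each such pair comes from a broken pair of tolls, so $\mathcal H_2$ has at most $Dh^2$ edges.

The graph $\mathcal H_3$ consists of the adjacent pairs that involve a non-toll edge. The number $n_0$ of non-toll edges does not depend on $h$, so $\mathcal H_3$ has at most $n_0(n_0+2rM)=O(h)$ edges.

A graph with $m$ edges has $\lambda\le\sqrt{2m}$, since the squares of its eigenvalues sum to $2m$. The largest eigenvalue is subadditive on symmetric matrices. Hence $\lambda(\mathcal H(F))\le M+h\sqrt{2D}+O(\sqrt h)$. $\square$

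## 5 The Pruned Benchmark

**Theorem 5.1.** *For every $k\ge5$ and $\varepsilon>0$, there is an acyclic network on which every truthful $k$-path mechanism $\mathcal M$ satisfies*
$$
\phi^*_{\mathcal M}\ \ge\ (k-2-\varepsilon)\,\frac{\alpha}{k}.
$$

The spine carries four units of flow. We route the other $k-3$ units as follows. Add switches $w_1,\dots,w_r$, set $w_{r+1}=t$, and add

- $k-3$ wires from $s$ to $w_1$;
- for each side of stage $j$, a path of wires $w_j\to z_1\to\dots\to z_R\to w_{j+1}$, called its *track*;
- for each stage $j$, another $k-5$ wires from $w_j$ to $w_{j+1}$.

Every switch has all possible links. The skeleton is acyclic, $s$ has out-degree $k+1$, and all vertices other than $s$ and $t$ are balanced. From a toll in stage $j$, a path can leave its side only through $v_j$ or $w_{j+1}$, and it cannot come back to this stage. We thus obtain a staged network, which we denote by $G_1$.

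Each $w_j$ can permute its $k-3$ units arbitrarily. Each $z_i$ has two perfect matchings. If it is *straight*, the toll continues along the return wire, and the incoming track continues along the outgoing track. If it is *turned*, the toll continues along the outgoing track, and the incoming track continues along the return wire.

Turning a switch takes one toll off the spine, but sends whatever was on the track back to the spine. This limits the number of broken pairs.

**Lemma 5.2.** *Every $(k+1)$-flow of $G_1$ has at most $2(k-2)rR$ broken pairs.*

On the other hand, a customer who knows the costs can treat the expensive edges as jobs and schedule them on $k-2$ machines. One machine is the spine, and the others are the $k-3$ additional units of flow.

**Lemma 5.3.** *Suppose that in each stage $j$ of $G_1$ one toll edge has cost $x_j\in(0,1]$, and that all other edges have cost $0$. Then*
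$$
0<\delta(\mathbf c)\le1+\frac1{k-2}\sum_{j=1}^r x_j .
$$

Both lemmas are proved in Appendix B.

*Proof of Theorem 5.1.* Fix $\eta>0$, and choose $N$ and $r$ so that $1/N+2(k-2)/r\le\eta$. By Lemmas 4.2 and 5.2,
$$
\alpha\le M\left(1+2\sqrt{(k-2)r/R}+o(1)\right).
$$
Choose $R$, and then $h$, so large that $\alpha\le(1+\eta)M$.

Draw $\mathbf c$ as in Lemma 3.1, with $\mathbf c^0=\mathbf 0$. Then $\mathbb E[x_j]=(1+1/N)/2$, so Proposition 2.4 and Lemma 5.3 give
$$
0<\mathbb E[\nu^*(\mathbf c)]\le k\left(1+\frac{r(1+1/N)}{2(k-2)}\right)\le(1+\eta)\frac{kr}{2(k-2)} .
$$
The expected payment of $\mathcal M$ is at least $rM/2$. Therefore
$$
\phi^*_{\mathcal M}\ \ge\ \frac{(k-2)M}{(1+\eta)k}\ \ge\ \frac{k-2}{(1+\eta)^2}\cdot\frac\alpha k .
$$
Taking $\eta$ small enough completes the proof. $\square$

The second part of Proposition 2.4 gives the following extension.

**Corollary 5.4.** *Theorem 5.1 remains true if $\nu^*$ is replaced by any non-negative benchmark that is non-decreasing in every cost and never exceeds $\nu$.*

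Note that each $(k+1)$-flow of $G_1$, viewed as a network of its own, admits a mechanism with $\nu^*$-frugality ratio at most $\alpha/k$. So $G_1$ is harder than all of its pruned subnetworks by a factor of at least $k-2-\varepsilon$.

## 6 The Standard Benchmark

**Theorem 6.1.** *Let $r\ge1$ and $k\ge2r^3+2r+3$ be integers, and let $\varepsilon>0$. There is an acyclic network on which every truthful $k$-path mechanism $\mathcal M$ satisfies*
$$
\phi_{\mathcal M}\ \ge\ \left(\frac r6-\varepsilon\right)\frac\alpha k .
$$
*This holds even if all costs and bids are restricted to $\{0,1\}$.*

The largest admissible $r$ is $(1-o(1))(k/2)^{1/3}$, which gives the bound $\Omega(k^{1/3})\cdot\alpha/k$. We have not optimized the constants: as stated, the theorem improves on $\alpha/k$ for $k\ge703$.

The new obstacle is that unused links can no longer be excluded. They bid their costs, and a free link can spoil a cheap equilibrium, just as the second middle edge does in the example of Section 1. We therefore give every switch its own unit of flow from $s$. This unit provides a winning link whose bid can absorb the cost of the toll, and allows us to protect the track by a link of cost $1$.

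Take the spine with $R=r^2$. For every side, add ordinary vertices $m_1,\dots,m_R$ and set $m_0=s$. For each $i=1,\dots,R$, add

- a *supply wire* from $s$ to $z_i$;
- a *track wire* from $m_{i-1}$ to $z_i$;
- two parallel wires from $z_i$ to $m_i$;
- a wire from $m_i$ to $t$, and a second such wire if $i=R$.

All vertices other than $s$ and $t$ are balanced, and $s$ has out-degree $4+2r(R+1)\le k+1$. Add wires from $s$ to $t$ until this degree equals $k+1$.

The switch $z_i$ has inputs $a_i$, $d_i$ and $y_i$, which receive the toll, the supply wire and the track wire, respectively. Its output $a'_i$ starts the return wire, and its outputs $d'_i$ and $y'_i$ start the two wires to $m_i$. It has six links:
$$
\text{straight: }\ a_ia'_i,\ \ d_id'_i,\ \ y_iy'_i;\qquad\qquad
\text{turned: }\ a_id'_i,\ \ d_iy'_i,\ \ y_ia'_i .
$$
Ignoring directions, these links form a cycle of length six, so the straight and turned matchings are the only perfect matchings.

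The skeleton is acyclic, and from a toll in stage $j$, a path can leave its side only through $v_j$ or $t$. We thus obtain a staged network, which we denote by $G_2$. Let $\mathbf c^0$ assign cost $1$ to every link $d_iy'_i$ and to one final wire $g$, and cost $0$ to all other edges.

**Lemma 6.2.** *Every $(k+1)$-flow of $G_2$ has at most $2R^2$ broken pairs.*

**Lemma 6.3.** *Let $e_j$ be a toll edge in stage $j$ of $G_2$, for $j=1,\dots,r$, and let $\mathbf c=\mathbf c^0+\sum_j\mathbf 1_{e_j}$. Then $\nu(\mathbf c)=k$.*

Both lemmas are proved in Appendix C.

*Proof of Theorem 6.1.* Apply Lemma 3.1 with $N=1$ and the vector $\mathbf c^0$ above. Its proof then involves only bid vectors in $\{0,1\}^E$. On some cost vector of the form in Lemma 6.3, the mechanism pays at least $rM/2$. Hence $\phi_{\mathcal M}\ge rM/(2k)$. By Lemmas 4.2 and 6.2, $\alpha\le(3+o(1))M$. The theorem follows by taking $h$ large enough. $\square$

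## 7 Conclusions and Open Problems

The eigenvalue $\alpha$ describes the cost of truthfulness once the participants of a $k$-path auction have been fixed. We have shown that selecting the participants has a cost of its own. With respect to the pruned benchmark, and for $k\ge5$, this cost is a factor between $k-2$ and $k+1$ in the worst case. With respect to the standard benchmark, it is between $\Omega(k^{1/3})$ and $k+1$.

The main open problem is to close the second gap. The exponent $1/3$ arises because $G_2$ has $r$ stages, uses $r^2$ switches per side to control the eigenvalue, and spends a unit of flow on each switch. In the other direction, Theorem 5.1 shows that an upper bound of $o(k)\cdot\alpha/k$ for all networks cannot be derived from the inequality $\nu\ge k\delta$ alone. It would have to exploit the non-monotonicity of $\nu$.

Our constructions need several spare units of flow, and say nothing about buying a single path. We do not know whether the ratio $\alpha$ is attainable on every network when $k=1$, for either benchmark.

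## Appendix A: Proof of Proposition 2.4

Deleting edges cannot decrease $\delta$. Applying Theorem 2.3 to each monopoly-free subnetwork, we get $\nu^*(\mathbf c)\ge k\delta(\mathbf c)$.

For the converse, let $F$ be an acyclic $(k+1)$-flow with $L(F,\mathbf c)=\delta(\mathbf c)$, and let $P$ be a longest $s$-$t$ path in $F$. Then $S=F\setminus P$ is a cheapest feasible set in the subnetwork $F$. Let $\pi(v)$ be the cost of a longest $s$-$v$ path in $F$, and set $b(uv)=\pi(v)-\pi(u)$ for every edge $uv\in F$.

We have $\mathbf b\ge\mathbf c$ on $F$, with equality on $P$, which is condition 1 of Definition 2.1. Every $s$-$t$ path in $F$ has total bid $\delta(\mathbf c)$, so every $k$-flow in $F$ has total bid $k\delta(\mathbf c)$. This gives condition 2. For condition 3, remove from $F$ a path through $e$. Hence $\nu^*(\mathbf c)\le k\delta(\mathbf c)$.

The function $\nu^*=k\delta$ is non-decreasing and never exceeds $\nu$. Let $\beta$ be another function with these properties. Obtain $\mathbf c'$ from $\mathbf c$ by adding $k\delta(\mathbf c)$ to the cost of every edge outside $F$, and extend $\mathbf b$ to these edges by $\mathbf c'$. A feasible set with an edge outside $F$ now has cost and total bid at least $k\delta(\mathbf c)=b(S)\ge c'(S)$. So $S$ is a cheapest feasible set in $G$, and $\mathbf b$ satisfies conditions 1–3 for $\mathbf c'$. Therefore $\beta(\mathbf c)\le\beta(\mathbf c')\le\nu(\mathbf c')\le k\delta(\mathbf c)$. $\square$

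## Appendix B: Analysis of the Network $G_1$

### B.1 Proof of Lemma 5.2

Fix a $(k+1)$-flow $F$. By Lemma 4.1, it contains all rails, and every input or output vertex has in- and out-degree one in $F$. Define the *route* of a toll by following $F$ from the end of the toll until it first meets a hub or $t$. The route passes only through input and output vertices, so it is uniquely determined. It contains no toll, since tolls start at hubs. Tracing a route backwards identifies its toll, so different tolls have edge-disjoint routes.

Consider a toll $T_i$ in stage $j$, and count the tolls $T$ for which $(T,T_i)$ is broken.

Suppose that $T$ lies in an earlier stage. If its route ended at a hub of one of the stages $1,\dots,j-1$, the rails would lead from there to the start of $T_i$. Hence its route contains one of the $k-3$ wires entering $w_j$. There are at most $k-3$ such tolls.

Suppose that $T$ is one of $T_1,\dots,T_{i-1}$ on the same side. Its route cannot end at any of $u_1,\dots,u_{i-1}$, so it contains the track wire from $z_{i-1}$ to $z_i$. There is at most one such toll.

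Each of the $2rR$ tolls is therefore the second member of at most $k-2$ broken pairs. $\square$

### B.2 Proof of Lemma 5.3

Every $(k+1)$-flow contains all tolls, so $\delta(\mathbf c)>0$.

Schedule jobs of sizes $x_1,\dots,x_r$, in this order, on $k-2$ initially empty machines, giving each job to a least loaded machine [9]. When a machine receives a job, its load is at most the average load. Hence all final loads are at most $1+\sum_jx_j/(k-2)$.

We now set the switches stage by stage to obtain a $(k+1)$-flow $F$. Define the *height* of a vertex or wire as the cost of a longest path in $F$ that starts at $s$ and ends with it. We maintain the following invariant for $j=0,\dots,r$:

> The heights of $v_j$ and of the $k-3$ wires entering $w_{j+1}$ are the machine loads after $j$ jobs, and the height of $v_j$ is the smallest of them.

For $j=0$, all these numbers are zero. Consider stage $j\ge1$. Let $\tau$ be the height of $v_{j-1}$, and let $\rho\ge\tau$ be the smallest height of a wire entering $w_j$. The schedule replaces the load $\tau$ by $\tau+x_j$. There are two cases.

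**Case 1:** $\tau+x_j\le\rho$. Set $w_j$ arbitrarily, and make all switches on both sides straight. Then $v_j$ has height $\tau+x_j$, and the other $k-3$ heights pass unchanged to the wires entering $w_{j+1}$. The invariant holds.

**Case 2:** $\tau+x_j>\rho$. Let $T_i$ be the toll containing the edge of cost $x_j$. Set $w_j$ so that a wire of height $\rho$ continues along the track of the side containing $T_i$. Turn $z_i$, and make all other switches on both sides straight. The track leaving $z_i$ then has height $\tau+x_j$, and keeps this height up to $w_{j+1}$. The hub $u_i$ has height $\max\{\tau,\rho\}=\rho$, and so does $v_j$. The remaining $k-4$ heights are unchanged. Since $\rho$ is the smallest of the new loads, the invariant holds.

Every $s$-$t$ path ends with a final wire or with one of the $k-3$ added wires entering $w_{r+1}=t$. Thus $L(F,\mathbf c)$ equals the largest final load, and the lemma follows. $\square$

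## Appendix C: Analysis of the Network $G_2$

### C.1 Proof of Lemma 6.2

Fix a $(k+1)$-flow and a side. We claim that for every $\ell$, at most one of $T_1,\dots,T_\ell$ fails to reach $u_\ell$.

Let $i\le\ell$. If $z_i$ is straight, then $T_i$ reaches $u_i$, and hence $u_\ell$ along the rails. Suppose that $z_i$ is turned, and that the next turned switch is $z_{i'}$ with $i'\le\ell$. From $T_i$ we can go through $a_id'_i$ to $m_i$. We then follow the track through the intermediate straight switches to $y_{i'}$, and go through $y_{i'}a'_{i'}$ to $u_{i'}$. So $T_i$ again reaches $u_\ell$. The only possible exception is the toll of the last turned switch among $z_1,\dots,z_\ell$, which proves the claim.

Now consider a toll $T'$ in stage $j$. By the claim, and since all rails are present, at most one preceding toll on its own side fails to reach the start of $T'$. The same holds for each of the $2(j-1)$ sides in earlier stages. The number of broken pairs is therefore at most
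$$
\sum_{j=1}^r2R(2j-1)=2Rr^2=2R^2.\qquad\square
$$

### C.2 Proof of Lemma 6.3

The wire $g$ belongs to every $(k+1)$-flow, so $\delta(\mathbf c)\ge1$, and $\nu(\mathbf c)\ge k$ by Theorem 2.3. It remains to construct an equilibrium with total payment $k$.

**The winning set.** Let $F_0$ be the $(k+1)$-flow in which all switches are straight. Let $P$ be the path in $F_0$ that, in each stage $j$, traverses all tolls of the side containing $e_j$, and that ends with $g$. Apart from $g$, it consists of tolls, links $a_ia'_i$ and return wires. The only edges of positive cost in $F_0$ are $e_1,\dots,e_r$ and $g$. Hence $S=F_0\setminus P$ is a feasible set of cost zero, and in particular a cheapest one.

Let $F_1$ be the $(k+1)$-flow obtained from $F_0$ by turning, in each stage $j$, the switch at the end of the toll containing $e_j$.

**The cut.** We define a set $X$ of vertices. It contains $t$. In addition, for each stage $j$, let $T_i$ be the toll containing $e_j$, and put into $X$ the following vertices of its side:

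- the vertices of $T_i$ from the head of $e_j$ up to and including $a_i$;
- the vertices $d'_i$, $y'_i$ and $m_i$;
- the vertices $y_\ell$, $y'_\ell$ and $m_\ell$ for all $\ell>i$.

With the same notation in each stage, the following table lists all edges of $G_2$ that have exactly one endpoint in $X$.

| Direction | Cost | Edges |
|---|---|---|
| entering $X$ | $1$ | $g$; the edges $e_j$; the links $d_\ell y'_\ell$ for $\ell\ge i$ |
| entering $X$ | $0$ | the links $d_id'_i$ and $y_iy'_i$; the wires $d'_\ell m_\ell$ for $\ell>i$; the wires other than $g$ from $V\setminus X$ to $t$ |
| leaving $X$ | $0$ | the links $a_ia'_i$; the links $y_\ell a'_\ell$ for $\ell>i$ |

We make three observations.

(a) *Every edge of cost $0$ that enters $X$ belongs to $S$.* Indeed, each edge in the second row lies in $F_0$ and not on $P$.

(b) *Neither $S$ nor $F_1$ contains an edge leaving $X$.* The link $a_ia'_i$ lies on $P$, and its switch is turned in $F_1$. For $\ell>i$, the switch $z_\ell$ is straight in both $F_0$ and $F_1$, so $y_\ell a'_\ell$ is not used.

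(c) *Every edge of positive cost in $S\cup F_1$ enters $X$.* These edges are $g$, the edges $e_j$, and the links $d_iy'_i$ of the turned switches.

**The bids.** Set $b(e)=1$ if $e$ enters $X$, and $b(e)=c(e)$ otherwise. Condition 1 of Definition 2.1 follows from (a).

Every $s$-$t$ path enters $X$, so every feasible set has total bid at least $k$. By (b) and (c), an $s$-$t$ path in $S$ or in $F_1$ enters $X$ exactly once and has total bid exactly $1$. Thus $b(S)=k$, which gives condition 2.

Finally, let $e\in S$. Remove from $F_1$ an $s$-$t$ path through $e$, or any $s$-$t$ path if $e\notin F_1$. What remains is a $k$-flow that avoids $e$ and has total bid $k$. This gives condition 3, and hence $\nu(\mathbf c)\le k$. $\square$
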